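# Self-Confirmation under Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling tests each sampled model on the action that this model recommends. We ask whether, under misspecification, these tests can keep favoring the model that chose them. Let $W_T$ be the total gain in log posterior weight of the sampled models. With $K$ actions we prove $\mathbb E e^{W_T}\le\binom{T+K-1}{K-1}$ for every model class, prior and true reward law, and this bound is exact. It follows that the surviving parameters of a finite class are almost surely strongly connected in the overshadowing graph of Dai (2025). In the absence of ties, the graphs that force convergence are exactly the acyclic ones. With a continuum of actions and $d$ parameters, the answer depends on smoothness. Self-confirmation is sublinear if the log-likelihood has more than $d$ derivatives, but it can be linear with a number of derivatives proportional to $d$.

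## 1 Introduction

A firm that sets prices by Thompson Sampling (TS) draws a demand model from its posterior and charges the price that this model recommends. The resulting sales are then used to judge all the models. The sampled model therefore chooses its own test. If the truth was drawn from the prior, this gives it no systematic advantage, because posterior weights are martingales.

Under misspecification the martingale property fails. Every model may be accurate at its own recommendation and inaccurate elsewhere, so that each experiment supports whichever model proposed it. Can such *self-confirmation* accumulate indefinitely?

We give three answers.

1. With finitely many actions, total self-confirmation is at most logarithmic in time. We find the exact worst case of its exponential moment (Theorem 1).
2. With a continuum of actions, it remains sublinear if the log-likelihood has $s>d$ derivatives in a $d$-dimensional parameter (Theorem 2).
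3. Smoothness of order $d$ is necessary. For an absolute constant $C_0$ and $d\ge C_0s$, there is a $C^s$ model that confirms itself at a constant rate forever (Theorem 3).

Theorem 1 also determines what the overshadowing graph says about convergence and about the survival of each parameter (Theorem 4 and Corollary 2).

**Literature Review.** Dai (2025) introduced the overshadowing graph and asserted, with a sketch of proof, that a set on which the posterior concentrates must be strongly connected. The assertion needs a minimality condition, since the whole parameter space always qualifies. Theorem 4 proves it for the minimal set.

Dai, Chen and Qian (2026) classify the two-model case. For larger finite classes they give sufficient conditions for ergodicity and for drift to the boundary. Their spectral condition asks that a symmetrized drift matrix be definite. Zhou, Hajek, Choi and Walid (2022) show that long-run frequencies are supported on the best-fitting parameters, assuming a gap in decay rates and a limiting empirical distribution along the path. Outside TS, Esponda, Pouzo and Yamamoto (2021) exclude convergence to repelling equilibria. Theorems 1 and 4 assume no definiteness, genericity or convergence.

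For the deterministic replicator equation, Amann and Hofbauer showed that permanence requires a trace inequality and, for nonnegative interactions, an irreducible graph (see Hofbauer and Sigmund, 1998). Stadler and Schuster (1996) obtain permanence from a Hamiltonian cycle by a choice of weights, an idea we use in Corollary 2. Biggar and Shames (2023) relate replicator attractors to strongly connected components of response graphs.

Two techniques are borrowed from other fields. The upper bounds use time reversal, as in the fluctuation theorems of Jarzynski (1997) and Crooks (1999). The counterexample uses the cancellation of traces between consecutive blocks by which Enflo (1973) and Davie (1973) solved the approximation problem for Banach spaces.

Sections 2 and 3 give the model and two examples. Sections 4 and 5 state the results, and the Appendix contains the full proofs.

## 2 Model Setup

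Parameters, actions and rewards take values in standard Borel spaces. Action $a$ has true reward law $P_a$. Parameter $\theta\in\Theta$ specifies a density $f_\theta(r\mid a)$ and, measurably, an optimal action $\phi(\theta)$. No relation between $P$ and $f$ is assumed, except that for $P_a$-almost every $r$ the function $\theta\mapsto f_\theta(r\mid a)$ is positive and bounded.

**Thompson Sampling.** Starting from a prior $\pi_0$, at each time $t=0,1,\dots$ the decision maker:

1. draws $\theta_t\sim\pi_t$ and plays $A_t=\phi(\theta_t)$;
2. observes $R_t\sim P_{A_t}$;
3. sets $\pi_{t+1}(d\theta)\propto f_\theta(R_t\mid A_t)\,\pi_t(d\theta)$.

Write $L_T(\theta)=\sum_{t<T}\log f_\theta(R_t\mid A_t)$.

**Self-Confirmation.** Define

$$
W_T=\sum_{t<T}\log\frac{d\pi_{t+1}}{d\pi_t}(\theta_t)=\sum_{t<T}\log f_{\theta_t}(R_t\mid A_t)-\log\int e^{L_T}d\pi_0 .
$$

In particular,

$$
W_T\ \ge\ \sum_{t<T}\log f_{\theta_t}(R_t\mid A_t)-\sup_\theta L_T(\theta),\tag{1}
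$$

where the supremum may be restricted to any set of full prior mass. An upper bound on $W_T$ therefore says that the sampled models, each tested on its own action, predict little better than the best fixed model.

**Overshadowing.** For finite $\Theta$, let

$$
g(\gamma,\theta)=\mathbb E_{R\sim P_{\phi(\theta)}}\log\frac{f_\gamma(R\mid\phi(\theta))}{f_\theta(R\mid\phi(\theta))}.
$$

The *overshadowing graph* $G$ has an edge $\theta\to\gamma$ when $\gamma\ne\theta$ and $g(\gamma,\theta)\ge0$. Thus $\gamma$ fits at least as well as $\theta$ at the action that $\theta$ recommends. A *sink* is a vertex with no outgoing edge.

## 3 Examples

**Example 1 (one perfect arm).** There are $K$ Bernoulli arms. Under the prior, one uniformly chosen arm always succeeds, and the others have independent $\mathrm{Beta}(\alpha,1)$ success probabilities. In truth, every arm always succeeds.

If each arm $b$ has been played $n(b)$ times by time $t$, the posterior probability that $a$ is the perfect arm is proportional to $\prod_{b\ne a}\alpha/(n(b)+\alpha)$. It therefore equals

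$$
\frac{n(a)+\alpha}{t+K\alpha}.\tag{2}
$$

So TS is a Pólya urn, and its frequencies have positive Dirichlet limits. The sampled model always gives its observation probability one. Hence, almost surely,

$$
W_T=\log\frac{K\prod_b(n(b)+\alpha)}{\alpha^{K-1}(T+K\alpha)}=(K-1)\log T+O(1).
$$

**Example 2 (prescribed overshadowing).** Every matrix $g$ with zero diagonal and entries at most $2$ arises in a Gaussian problem. Take one action for each parameter, with true reward $N(0,1)$. Model $\gamma$ has variance one, mean $2$ at action $\gamma$, and mean $-\sqrt{4-2g(\gamma,\theta)}$ at each action $\theta\neq\gamma$. Then $\phi(\gamma)=\gamma$, and the expected log-likelihood ratios are the prescribed ones.

## 4 Main Results

**Theorem 1.** *If $\phi$ takes at most $K$ values, then for every $T$,*

$$
\mathbb E\,e^{W_T}\le\binom{T+K-1}{K-1}.
$$

*For every $K$ and $T$, the right side is the supremum over all such problems.*

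*Sketch of Proof.* Given the sequence of rewards of each action, the posterior depends only on the action counts. Weighting a path by $e^{W_T}$ turns its probability into that of a backward process which removes observations. Each terminal count vector then contributes at most one. Example 1 gives sharpness. See Appendix A.1.

By Markov's inequality,

$$
\mathbb P\big(W_T\ge(K-1)\log(T+1)+x\big)\le e^{-x}.
$$

Borel–Cantelli then gives $\limsup_T W_T/\log T\le K$ almost surely. Neither the size of $\Theta$ nor the degree of misspecification enters these bounds.

With infinitely many actions, we count possible log-likelihood functions in place of count vectors.

**Theorem 2.** *Let $\Theta=[0,1]^d$, with any action space. Suppose the functions $\theta\mapsto\log f_\theta(r\mid a)$ lie in a normed space $\mathcal B$ of continuous functions, and*

$$
\sup_a\mathbb E_{R\sim P_a}\|\log f_\cdot(R\mid a)\|_{\mathcal B}^2<\infty .
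$$

*In each case below there is a constant $C$ such that, almost surely, the bound holds for all large $T$.*

1. *If $\mathcal B$ is finite-dimensional, then $W_T\le C\log T$.*
2. *If $\mathcal B=C^s([0,1]^d)$ for an integer $s>d$, then $W_T\le CT^{2d/(s+d)}=o(T)$.*

The proof is in Appendix A.2. Part 1 covers the quadratic Gaussian model of Dai (2025) with bounded parameters and actions, for every bounded true mean reward.

One might expect continuity on a compact space to suffice, since such a model is uniformly close to a finite one. In fact no fixed number of derivatives suffices in all dimensions.

**Theorem 3.** *Let $C_0=2\cdot10^5$. For all integers $s\ge1$ and $d\ge C_0s$, there is a problem whose parameter and action spaces are $[0,1]^d$, with three reward values and with $\log f_\theta(r\mid a)$ jointly $C^s$ in $(\theta,a)$, and there is a prior, such that*

$$
W_T/T\longrightarrow c\ge\tfrac12\qquad\text{almost surely.}
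$$

*Sketch of Proof.* The parameter encodes infinitely many coordinates at decreasing scales. The first coordinate is self-confirming, and the second keeps its posterior from collapsing. The second coordinate would lose likelihood in doing so, but it has a self-confirming part that cancels the loss. The third coordinate stabilizes that part, and so on. The loss that Theorem 1 requires in a finite model is passed down the hierarchy and never incurred. See Appendix A.3.

In this problem the log-likelihoods are equicontinuous on the compact support of the prior. The two sides of (1), with the supremum over that support, therefore differ by $o(T)$. So the sampled models outpredict every fixed model in the support by a margin linear in $T$.

## 5 Convergence within a Finite Class

In this section $\Theta$ is finite, the prior has full support, and all log-likelihood ratios have finite second moments under each $P_{\phi(\theta)}$.

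### 5.1 Long-Run Frequencies

Let $x_T(\theta)$ be the fraction of times $t<T$ with $\theta_t=\theta$. By the strong law for martingales, almost surely

$$
Z_T(\gamma):=\sum_{t<T}\log\frac{f_\gamma(R_t\mid A_t)}{f_{\theta_t}(R_t\mid A_t)}=T\sum_\theta g(\gamma,\theta)x_T(\theta)+o(T).\tag{3}
$$

**Corollary 1.** *Almost surely, every limit point $x$ of $(x_T)$ satisfies $\max_\gamma\sum_\theta g(\gamma,\theta)x(\theta)\ge0$. On the event that $x_T$ converges, its limit satisfies*

$$
\sum_{\gamma,\theta}x(\gamma)\,g(\gamma,\theta)\,x(\theta)\ge0.\tag{4}
$$

*Proof.* By (1) and Theorem 1, $\max_\gamma Z_T(\gamma)\ge-W_T\ge-O(\log T)$. With (3) this gives the first claim. Suppose $x_T\to x$. A parameter that does not attain the maximum has exponentially decaying posterior weight, so it is sampled finitely often. Hence $x$ is supported on maximizers, and (4) follows. ∎

Thus the models in a persistent mixture must, on average, fit their own actions no better than an independently drawn member does. This is the analogue of the Amann–Hofbauer trace inequality, and it holds at every noise level.

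### 5.2 Survivors and the Overshadowing Graph

Say that $\theta$ *survives* if $\limsup_t\pi_t(\theta)>0$. The random set $S$ of survivors is the smallest set whose posterior mass tends to one.

**Theorem 4.** *Almost surely, the induced graph $G[S]$ is strongly connected.*

*Sketch of Proof.* Suppose that no edge leads from one group of survivors to the rest. While that group is sampled, the rest fall linearly behind the sampled models. By Theorem 1, the posterior mixture of the group falls at most logarithmically behind them. So each time the group has appreciable mass, it has a fixed chance of eliminating the rest. See Appendix A.4.

**Remark.** The theorem is false for the mean-field replicator equation. Take $g$ to be one third of the matrix of Zeeman (1980), whose rows are $(0,6,-4)$, $(-3,0,5)$ and $(-1,3,0)$. The uniform distribution is an asymptotically stable rest point, so all three parameters persist from an open set of initial conditions. But the first parameter is a sink, so under TS the three almost surely do not all survive.

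Say that a problem *has graph $G$* if its overshadowing graph is $G$ and there are no ties, meaning $g(\gamma,\theta)\ne0$ for $\gamma\ne\theta$.

**Corollary 2.** *Let $G$ be a loopless directed graph on $\Theta$.*

1. *The posterior converges almost surely to a point mass in every problem with graph $G$ if and only if $G$ is acyclic.*
2. *A parameter survives with positive probability in some problem with graph $G$ if and only if it is a sink or lies on a directed cycle.*
3. *A parameter survives almost surely in every problem with graph $G$ if and only if it lies on every directed cycle and no other vertex is a sink.*

The proof is in Appendix A.5.

## 6 Conclusion and Future Work

With finitely many actions, misspecified TS can confirm itself only logarithmically, and this restricts which models can coexist. With a continuum of actions, ruling out linear self-confirmation takes a number of derivatives proportional to the dimension.

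We have not found the sharp ratio, and the range $d/C_0<s\le d$ remains open. The prior in Theorem 3 is carried by a Cantor set, and we do not know whether it can have a positive smooth density. We also leave open which strongly connected sets, beyond sinks and cycles, can be the set of survivors.

## Appendix

### A.1 Proof of Theorem 1

Draw in advance an i.i.d. sequence of rewards for each action, and condition on these sequences. The posterior is then a function $\pi^n$ of the vector $n$ of action counts. Put $p(a\mid n)=\pi^n(\phi=a)$.

An action sequence $a_0,\dots,a_{T-1}$ with successive count vectors $n_0=0,n_1,\dots,n_T$ contributes

$$
\prod_{t<T}\int_{\{\phi=a_t\}}\frac{d\pi^{n_{t+1}}}{d\pi^{n_t}}\,d\pi^{n_t}=\prod_{t<T}p(a_t\mid n_{t+1})
$$

to the conditional expectation of $e^{W_T}$. Let $Q(n)$ be the sum of these products over sequences ending at $n$. Then $Q(0)=1$, and splitting on the last action gives

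$$
Q(n)=\sum_{a:\,n(a)>0}p(a\mid n)\,Q(n-\mathbf 1_a).
$$

By induction, $Q(n)\le1$. There are $\binom{T+K-1}{K-1}$ count vectors with total $T$, which proves the bound.

In Example 1, formula (2) gives $\sum_{a:n(a)>0}p(a\mid n)\to1$ as $\alpha\to0$, for each $n\ne0$. Hence $Q(n)\to1$ for each $n$, and the bound is sharp. ∎

### A.2 Proof of Theorem 2

**Lemma 1.** *For every continuous $z:\Theta\to\mathbb R$ and $\varepsilon>0$,*

$$
\mathbb E\big[e^{W_T};\ \|L_T-z\|_\infty\le\varepsilon\big]\le e^{2\varepsilon T}.
$$

*Proof.* The expectation equals

$$
\int\mathbf 1\{\|L_T-z\|_\infty\le\varepsilon\}\prod_{t<T}\frac{d\pi_{t+1}}{d\pi_0}(\theta_t)\prod_{t<T}\pi_0(d\theta_t)P_{\phi(\theta_t)}(dr_t).
$$

Define

$$
\hat L_{t+1}=z-\sum_{t<j<T}\log f_\cdot(r_j\mid\phi(\theta_j)),\qquad \rho_{t+1}=\frac{e^{\hat L_{t+1}}}{\int e^{\hat L_{t+1}}d\pi_0}.
$$

We have $\hat L_{t+1}-L_{t+1}=z-L_T$. So $d\pi_{t+1}/d\pi_0\le e^{2\varepsilon}\rho_{t+1}$ on the indicated event. Substitute this bound and drop the indicator.

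Each $\rho_{t+1}$ is a probability density determined by the pairs $(\theta_j,r_j)$ with $j>t$. Integrating out the pairs in the order $t=0,1,\dots,T-1$ leaves $e^{2\varepsilon T}$. ∎

By the triangle inequality and the strong law for martingales, there is a constant $M$ such that almost surely $\|L_T\|_{\mathcal B}\le MT$ for all large $T$. Cover this ball of $\mathcal B$ by $N_T$ sup-norm balls of radius $\varepsilon_T$. Lemma 1, Markov's inequality and Borel–Cantelli show that, almost surely, eventually

$$
W_T\le\log N_T+2\varepsilon_TT+2\log T .
$$

For part 1, take $\varepsilon_T=1/T$, so that $\log N_T=O(\log T)$.

For part 2, we use the bound of Kolmogorov and Tikhomirov (1959): the unit ball of $C^s([0,1]^d)$ is covered by $\exp(O(\varepsilon^{-d/s}))$ sup-norm balls of radius $\varepsilon$. Thus $\log N_T=O((T/\varepsilon_T)^{d/s})$. Take $\varepsilon_T=T^{(d-s)/(d+s)}$. ∎

### A.3 Proof of Theorem 3

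Unless stated otherwise, $C$ and the implied constants are absolute. Let $n_0$ be a sufficiently large integer, and set

$$
n_{k+1}=n_k^2,\qquad B_k=200\log n_k,\qquad N_k=e^{60B_k}=n_k^{12000},\qquad c_k=2-\frac1{k+1}.
$$

**Step 1: Codes.** For each $k\ge0$ we choose a set $\mathcal C_k$ of $N_k$ words $x=(u,w)\in\mathbb R^{n_k}\times\mathbb R^{n_{k+1}}$. Let $\mathcal V_k\subset\mathbb R^{n_k}$ consist of the $u$-parts of $\mathcal C_k$ and, if $k\ge1$, the $w$-parts of $\mathcal C_{k-1}$. Put

$$
M_k(\sigma)=\frac1{N_k}\sum_{x\in\mathcal C_k}e^{\langle x,\sigma\rangle}.
$$

The *$\sigma$-tilt* is the law on $\mathcal C_k$ with weights proportional to $e^{\langle x,\sigma\rangle}$.

**Lemma 2.** *The codes can be chosen, with all parts distinct, so that the following hold for every $k$.*

*(a) $|\langle v,v'\rangle/n_k-\mathbf 1\{v=v'\}|\le n_k^{-1/3}$ for all $v,v'\in\mathcal V_k$.*

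*(b) $M_k(\sigma)\ge1/3$ for all $\sigma$.*

*(c) If $M_k(2\sigma)\le e^{4B_k}$, then $|\sigma|\le\frac52\sqrt{B_k}$. Moreover, the $\sigma$-tilt has mean within $e^{-B_k}$ of $\sigma$ and covariance at most $2I$.*

*Proof.* Take all words independent and standard Gaussian. Drop the index $k$, and let $D=n+n^2$. By Bernstein's inequality, (a) fails with probability at most $CN^2e^{-n^{1/3}/C}\le1/n$.

Let $\hat{\mathbb E}$ denote the average over the code and $\mathbb E_0$ the standard Gaussian expectation. We also require

$$
|(\hat{\mathbb E}-\mathbb E_0)[P\,\mathbf 1_H]|\le N^{-1/3}=e^{-20B}\tag{5}
$$

for every monomial $P$ of degree at most two and every set $H=\{x:\langle x,\sigma\rangle\ge r\}$.

These sets cut out at most $(N+1)^{D+1}$ subsets of $N$ points. For each $P$, symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected supremum over $H$ by $C\sqrt{D\log N/N}$. By Markov's inequality and a union bound over $P$, (5) fails with probability at most $CD^{5/2}\sqrt{\log N}\,N^{-1/6}\le1/n$. Since $\sum_k2/n_k<1$, we can fix codes satisfying (a) and (5) at every level.

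By (5), at least a third of the words have $\langle x,\sigma\rangle\ge0$. This gives (b).

The standard Gaussian tail at $\sqrt B$ exceeds $2e^{-B}$. So at least a fraction $e^{-B}$ of the words have $\langle x,\sigma\rangle\ge\sqrt B|\sigma|$, and $M(2\sigma)\ge e^{2\sqrt B|\sigma|-B}$. Under the hypothesis of (c), this gives $|\sigma|\le\frac52\sqrt B$.

Next split $e^{\langle x,\sigma\rangle}$ into its truncation at $e^{16B}$ and the excess. The truncation equals $\int_0^{e^{16B}}\mathbf 1\{\langle x,\sigma\rangle\ge\log r\}\,dr$, so (5) applies to it. The excess is at most $e^{2\langle x,\sigma\rangle-16B}$. On the code, $|P|\le2D\le e^B$ by (a). Under the Gaussian law, $\mathbb E_0[|P|e^{2\langle x,\sigma\rangle}]\le(1+4|\sigma|^2)e^{2|\sigma|^2}$. Therefore

$$
|(\hat{\mathbb E}-\mathbb E_0)[Pe^{\langle x,\sigma\rangle}]|\le e^{-4B}+e^{-11B}+(1+25B)e^{-7B/2}\le e^{-3B}.
$$

The tilted Gaussian law is $N(\sigma,I)$. Its normalizing constant is at least one, and its moments of degree at most two are bounded by $7B$ in absolute value. After normalization, the corresponding moments of the $\sigma$-tilt are thus within $e^{-2B}$ of the Gaussian ones. Since $D\le2e^{B/100}$, (c) follows. ∎

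**Step 2: The kernel.** Let $X$ be the compact product space of sequences

$$
\theta=\big(\chi,(x_k,b_k,h_k)_{k\ge0}\big).
$$

Here $\chi\in\{0,1\}$, $x_k=(u_k,w_k)\in\mathcal C_k$, $b_k\in\{1,2\}$, and $h_k$ is one of the $2n_k$ signed standard basis vectors of $\mathbb R^{n_k}$. Put $\delta_0(\theta)=0$ and

$$
\delta_k(\theta)=\chi\,\frac{c_{k-1}w_{k-1}-c_ku_k}{n_k}-n_k^{-6}h_k\qquad(k\ge1).
$$

Define $\kappa=\sum_{k\ge0}\kappa_k$, where primes mark the coordinates of $\theta'$ and

$$
\kappa_k(\theta',\theta)=b_k'\big(\langle u_k',\delta_k(\theta)\rangle+\langle w_k',\delta_{k+1}(\theta)\rangle\big)+n_k^{-3}\langle h_k',\delta_k(\theta)\rangle .
$$

For $k\ge1$, Lemma 2(a) bounds all terms by $O(n_k^{-1/3})$, apart from the two in

$$
b_k'\chi c_k\left(\frac{\langle w_k',w_k\rangle}{n_{k+1}}-\frac{\langle u_k',u_k\rangle}{n_k}\right).
$$

Both fractions equal $\mathbf 1\{x_k'=x_k\}+O(n_k^{-1/3})$, so their main terms cancel. For $k=0$ the second fraction is absent. Thus

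$$
\kappa_0=b_0'\chi\mathbf 1\{x_0'=x_0\}+O(n_0^{-1/3}),\qquad\kappa_k=O(n_k^{-1/3})\quad(k\ge1).\tag{6}
$$

Take $n_0$ so large that these error bounds sum to at most $1/10$. Then $\kappa$ is continuous and $\sum_k\sup|\kappa_k|\le2.1$.

**Step 3: A smooth decision problem.** Count $\chi$ as part of coordinate $0$. Coordinate $k$ then has at most $n_k^{12002}$ values.

Embed $X$ in $[0,1]^d$ by nested cubes, starting with the unit cube at level $-1$. Divide each cube of level $k-1$ into $\lceil n_k^{12002/d}\rceil^d$ congruent cells. Assign distinct cells to the values of coordinate $k$. The cubes of level $k$ are concentric with these cells and have one third of their side length. Since $\prod_{j\le k+1}n_j\le n_k^4$, cubes of level $k+1$ have side at least $6^{-k-2}n_k^{-48008/d}$.

The function $\kappa_k$ depends only on the cubes of level $k+1$ that contain its two arguments. Extend it to $[0,1]^{2d}$ using rescaled copies of one smooth bump function, with values in $[0,1]$, equal to one on a cube and supported inside its cell. The supremum norm is unchanged. The $C^s$ norm is at most

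$$
C_{s,d}\,6^{ks}\,n_k^{48008s/d-1/3},
$$

which is summable when $d\ge C_0s$. So $\kappa$ extends to a $C^s$ function bounded by $2.1$.

For $\theta,a\in[0,1]^d$, define

$$
f_\theta(0\mid a)=\frac{e^{\kappa(\theta,a)}}{20},\qquad f_\theta(\pm1\mid a)=\frac{1-f_\theta(0\mid a)}2\mp\frac{|\theta-a|^2}{4d}.
$$

These probabilities are $C^s$ and bounded away from zero. The expected reward is $-|\theta-a|^2/(2d)$, so $\phi(\theta)=\theta$. Let the true reward always be $0$. Then

$$
\pi_{t+1}(d\theta')\propto e^{\kappa(\theta',\theta_t)}\,\pi_t(d\theta').
$$

**Step 4: A preliminary prior.** Make all the $x_k,b_k,h_k$ independent. Let $x_k$ and $h_k$ be uniform, and let the odds of $b_k=2$ be $e^{-B_k}$. Set $\chi=\mathbf 1\{b_k=1\text{ for all }k\}$.

Put $y_k(t)=\sum_{j<t}\delta_k(\theta_j)$ and $\sigma_k=(y_k,y_{k+1})$. Up to a constant, the log-likelihood of $\theta'$ is the uniformly convergent sum

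$$
\sum_k\big(b_k'\langle x_k',\sigma_k\rangle+n_k^{-3}\langle h_k',y_k\rangle\big).
$$

So the pairs $(x_k,b_k)$ and the vectors $h_k$ remain independent under $\pi_t$. Given $b_k=1$, the word $x_k$ has the $\sigma_k$-tilt. The probability $q_k=\pi_t(b_k=2)$ satisfies

$$
\frac{q_k}{1-q_k}=e^{-B_k}\frac{M_k(2\sigma_k)}{M_k(\sigma_k)}.\tag{7}
$$

Since $M_k(\sigma)^2\le M_k(2\sigma)$, either $1-q_k\le e^{-B_k}$ or Lemma 2(c) applies to $\sigma_k$.

**Step 5: Stability.**

**Lemma 3.** *For all $k\ge1$, $t\ge0$ and $v\in\mathcal V_k$,*

$$
\mathbb E\,e^{10\sqrt{n_k}|y_k(t)|}\le e^{n_k},\qquad\mathbb E\,e^{4\langle v,y_k(t)\rangle}\le n_k^{11}.
$$

*Proof.* Write $n=n_k$ and $y=y_k(t)$. Let $\mathbb E_t$ denote expectation given the history before $\theta_t$ is drawn. The next state is

$$
y'=y+\chi\zeta-n^{-6}h,\qquad\zeta=\frac{c_{k-1}w_{k-1}-c_ku_k}{n},\quad h=h_k .
$$

Under $\mathbb E_t$, the vector $h$ is independent of $(\chi,\zeta)$. By Lemma 2(a), $|v|\le2\sqrt n$ and $|y'-y|\le9/\sqrt n$.

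Apply the last sentence of Step 4 at levels $k-1$ and $k$, noting that $e^{-B_{k-1}}=n^{-100}$. At least one of the following holds.

- **(A)** $\pi_t(\chi=1)\le n^{-100}$.
- **(B)** $|y|\le\log n$. Moreover, given $\chi=1$, the vectors $w_{k-1}$ and $u_k$ are independent, with means within $n^{-100}$ of $y$ and covariances at most $2I$.

The $i$th coordinate of $\mathbb E_th$ is $\sinh(n^{-3}y^{(i)})/\sum_j\cosh(n^{-3}y^{(j)})$. Consequently,

$$
|\mathbb E_th-n^{-4}y|=O(n^{-7})\ \text{ if }|y|\le n,\qquad\frac{\langle y,\mathbb E_th\rangle}{|y|}\ge\frac{n^{-4}}2\ \text{ if }|y|\ge1.\tag{8}
$$

The first estimate is a Taylor expansion. It implies the second at $|y|=1$. Convexity of the log normalizing constant makes the left side of the second estimate nondecreasing along rays, which gives it for $|y|\ge1$.

*First bound.* Let $F=e^{10\sqrt n|y|}$, and let $F'$ be its next value. If $|y|>\log n$, then (A) holds, and

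$$
|y-n^{-6}h|\le|y|-n^{-6}\frac{\langle y,h\rangle}{|y|}+n^{-12}.
$$

Expanding the exponential and using (8),

$$
\frac{\mathbb E_tF'}{F}\le1-5n^{-19/2}+O(n^{-11})+e^{90}n^{-100}\le1-n^{-10}.
$$

So for every $y$ we have $\mathbb E_tF'\le(1-n^{-10})F+e^{10\sqrt n\log n+90}$. Starting from $y=0$, induction gives $\mathbb EF\le n^{10}e^{10\sqrt n\log n+90}\le e^n$.

*Second bound.* Let $z=\langle v,y\rangle$ and $Y=e^{4z}$. The variable $\langle v,\zeta\rangle$ is bounded by an absolute constant. In case (B), given $\chi=1$, it has variance $O(1/n)$ and mean

$$
-\frac{z}{k(k+1)n}+O(n^{-100}).
$$

In that case, therefore,

$$
\mathbb E_t\big[e^{4\langle v,\zeta\rangle}\mid\chi=1\big]\le\exp\left(-\frac{4z}{k(k+1)n}+\frac Cn\right).
$$

The right side is at most one when $z\ge C_1k^2$, for an absolute constant $C_1\ge1$. For such $z$, both (A) and (B) give

$$
\mathbb E_te^{4\chi\langle v,\zeta\rangle}\le1+O(n^{-100}).
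$$

If also $|y|\le n$, then (8) gives

$$
\mathbb E_te^{-4n^{-6}\langle v,h\rangle}\le1-4n^{-10}z+O(n^{-11})\le1-3n^{-10}.
$$

By independence, $\mathbb E_tY'\le(1-n^{-10})Y$ whenever $z\ge C_1k^2$ and $|y|\le n$. Since $Y'\le CY$ always, for every $y$ we obtain

$$
\mathbb E_tY'\le(1-n^{-10})Y+Ce^{4C_1k^2}+Ce^{8\sqrt n|y|}\mathbf 1\{|y|>n\}.
$$

The middle term is at most $n/2$, because $n=n_0^{2^k}$ and $n_0$ is large. By the first bound, the last term has expectation at most $Ce^{n-2n^{3/2}}\le1$. Induction gives $\mathbb EY\le n^{11}$. ∎

**Step 6: Linear growth.** By Lemma 3, Cauchy–Schwarz and $y_0=0$, we have $\mathbb EM_k(2\sigma_k)\le(n_k^{11}n_{k+1}^{11})^{1/2}$. Equation (7) and Lemma 2(b) then give $\mathbb Eq_k\le1/n_k$. At every time, therefore,

$$
\mathbb P\big(\chi(\theta_t)=0\big)\le\sum_k1/n_k\le1/10 .
$$

By (6), $\kappa(\theta_t,\theta_t)\ge\chi(\theta_t)-1/10$. Also, for every $\theta'\in X$,

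$$
\sum_{t<T}\kappa(\theta',\theta_t)\le b_0'\langle w_0',y_1(T)\rangle+\frac T{10}\le4\sqrt{n_1}\,|y_1(T)|+\frac T{10}.
$$

Lemma 3 bounds $\mathbb E|y_1(T)|$ uniformly in $T$. Hence (1) gives $\liminf_T\mathbb EW_T/T\ge7/10$.

It remains to obtain an almost sure limit. The posterior is a Feller chain on the compact space of probability measures on $X$. The conditional expected increment of $W$ is the continuous function

$$
\omega(\pi)=\int\Big[\kappa(\theta,\theta)-\log\int e^{\kappa(\theta',\theta)}\pi(d\theta')\Big]\pi(d\theta).
$$

Any limit point of the time-averaged laws of $\pi_t$ is invariant, and gives $\omega$ mean at least $7/10$. By ergodic decomposition, some ergodic invariant law gives $\omega$ a mean $c\ge7/10$.

By Birkhoff's theorem, for almost every starting point under this law, $T^{-1}\sum_{t<T}\omega(\pi_t)\to c$ almost surely. Take one such starting point as the prior. Since $W_T-\sum_{t<T}\omega(\pi_t)$ is a martingale with bounded increments, $W_T/T\to c$ almost surely. ∎

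### A.4 Proof of Theorem 4

If $G[S]$ is not strongly connected, then $S$ splits into nonempty sets $U,V$ with no edge from $U$ to $V$. There are finitely many such pairs. Fix one, and let $O=\Theta\setminus(U\cup V)$. It suffices to show that the event

$$
\pi_t(O)\to0,\qquad\limsup_t\pi_t(U)>0,\qquad\limsup_t\pi_t(V)>0\tag{9}
$$

has probability zero.

Choose $c>0$ with $g(\gamma,\theta)\le-c$ for $\theta\in U$ and $\gamma\in V$. Put

$$
X_t=\log\frac{\pi_t(V)}{\pi_t(U)},\qquad\xi_t=\max_{\gamma,\theta}\left|\log\frac{f_\gamma(R_t\mid A_t)}{f_\theta(R_t\mid A_t)}\right|.
$$

The conditional second moment of $\xi_t$ is at most some constant $\nu^2$, whatever action is played. In particular, $\xi_t/t\to0$ almost surely. In period $t$, the log mass of a nonempty set and the log odds of two nonempty sets each move by at most $\xi_t$. All constants below are uniform over full-support priors.

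**Step 1: Restricted sampling.** Let $\mathbb Q$ be the law of the process that samples from $\pi_t(\cdot\mid U)$ but updates the whole posterior. Under $\mathbb Q$, the conditional posterior on $U$ is itself a TS process. Call its self-confirmation $W_n^U$. With $Z_n$ as in (3), Bayes' rule gives

$$
X_n-X_0\le W_n^U+\max_{\gamma\in V}Z_n(\gamma).
$$

Under $\mathbb Q$, each $Z_n(\gamma)$ here is at most $-cn$ plus a martingale with variance at most $n\nu^2$. Theorem 1 and Jensen's inequality give $\mathbb E_{\mathbb Q}(W_n^U)^+=O(\log(n+1))$. Hence

$$
\mathbb E_{\mathbb Q}(X_n-X_0+cn)^+=O(\sqrt n).\tag{10}
$$

On histories of length $n$ whose samples all lie in $U$, the original law $\mathbb P$ has density

$$
\Lambda_n=\prod_{t<n}\pi_t(U)
$$

with respect to $\mathbb Q$.

**Step 2: Escape when $V$ has small mass.** By (10), we can fix $n$ with $\mathbb E_{\mathbb Q}(X_n-X_0)\le-2$. The total variation distance between the two laws over $n$ periods is $1-\mathbb E_{\mathbb Q}\Lambda_n$. It tends to zero uniformly as $\pi_0(U)\to1$. Indeed, the odds against $U$ grow by a factor of at most $\exp\sum_{t<n}\xi_t$, and this sum has mean at most $n\nu$.

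Under both laws, $X_n-X_0$ has second moment at most $n^2\nu^2$. By coupling and Cauchy–Schwarz, there is $\varepsilon\in(0,1/4)$ such that

$$
\pi_0(U)\ge1-2\varepsilon\quad\Longrightarrow\quad\mathbb E_{\mathbb P}(X_n-X_0)\le-1.\tag{11}
$$

Let $E$ be the event that $\pi_t(O)>\varepsilon$ for some $t$, or that $\pi_t(V)\to0$. Let $\tau$ be the first $j$ with $\pi_{jn}(O)>\varepsilon$ or $X_{jn}>\log\varepsilon$. For $j<\tau$ we have $\pi_{jn}(U)\ge1-2\varepsilon$. So (11) gives

$$
X_{jn}\le X_0-j+M_j\qquad(j\le\tau),
$$

where $M$ is a martingale whose increments have variance at most $n^2\nu^2$.

Kolmogorov's inequality on dyadic blocks gives a constant $\ell$ such that, with probability at least $1/2$, $M_j\le\ell+j/2$ for all $j$. Suppose this event occurs and $X_0\le x_*:=\log\varepsilon-\ell$. Then $X_{jn}\le\log\varepsilon-j/2$ for all $j\le\tau$. If $\tau$ is finite, it follows that $\pi_{\tau n}(O)>\varepsilon$. If $\tau$ is infinite, then $X_t\to-\infty$, since $\xi_t/t\to0$. Thus $X_0\le x_*$ implies $\mathbb P(E)\ge1/2$.

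**Step 3: Escape when $U$ has appreciable mass.** Suppose $\pi_0(U)\ge\eta>0$, so that $X_0\le\log(1/\eta)$. By (10), there is $m=m(\eta)$ with $\mathbb Q(X_m\le x_*)\ge3/4$.

With $\mathbb Q$-probability at least $3/4$ we also have $\sum_{t<m}\xi_t\le4m\nu$, and then $\Lambda_m\ge(\eta e^{-4m\nu})^m$. Step 2 and the Markov property give

$$
\mathbb P(E)\ge\beta(\eta):=\tfrac14(\eta e^{-4m\nu})^m>0.\tag{12}
$$

**Step 4: Conclusion.** For an integer $t_0$, let

$$
J=\{\pi_t(O)\le\varepsilon\text{ for all }t\ge t_0\}\cap\{\limsup_t\pi_t(V)>0\}.
$$

Let $\mathcal F_t$ be the history before time $t$. By (12), $\mathbb P(J\mid\mathcal F_t)\le1-\beta(\eta)$ whenever $t\ge t_0$ and $\pi_t(U)\ge\eta$. By Lévy's zero–one law, this conditional probability tends to one almost surely on $J$. Taking all rational $\eta>0$ shows that $\pi_t(U)\to0$ almost surely on $J$. A union over $t_0$ excludes (9). ∎

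### A.5 Proof of Corollary 2

Assume $|\Theta|\ge2$, since the other case is trivial.

If $S=\{\theta\}$, then $\pi_t(\theta)\to1$, and hence $x_T(\theta)\to1$ almost surely. By (3), the log odds of $\gamma$ against $\theta$ grow at rate $g(\gamma,\theta)$. This rate cannot be positive, and there are no ties, so $\theta$ is a sink. Together with Theorem 4, this shows that almost surely either $S$ is a single sink, or every vertex of $S$ lies on a directed cycle within $S$. This proves the "if" parts of 1 and 3 and the "only if" part of 2.

For the remaining parts, it suffices to realize each sink, and the vertex set of each directed cycle, as $S$ with positive probability.

For a sink $\theta$, take any problem with graph $G$, which exists by Example 2. Apply (12) with $U=\{\theta\}$ and $O=\emptyset$.

For a directed cycle with vertex set $U$ and length $m$, use Example 2. Put $g(\gamma,\theta)=1$ when $\gamma$ follows $\theta$ on the cycle. Give every other off-diagonal entry the value $\pm1/(4m)$, with the sign prescribed by $G$. Consider the restricted law $\mathbb Q$ of Appendix A.4, under which (3) also holds.

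At each time $T$, some member of $U$ has been sampled at least $T/m$ times. Its successor has $Z_T\ge3T/(4m)-o(T)$. Every parameter outside $U$ has $Z_T\le T/(4m)+o(T)$, so its posterior weight decays exponentially. Thus, $\mathbb Q$-almost surely, $S\subseteq U$ and $\Lambda_\infty=\prod_t\pi_t(U)>0$.

If a member of $U$ does not survive, it is sampled $o(T)$ times. Its successor then has $Z_T\le T/(4m)+o(T)$ and does not survive either. Going around the cycle would leave no survivors, which is impossible. So $S=U$ holds $\mathbb Q$-almost surely, and

$$
\mathbb P(S=U)\ge\mathbb E_{\mathbb Q}\Lambda_\infty>0.\qquad∎
$$
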